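# Sharp optimality gaps for self-training with anchored confidence, without the Polyak-Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchored confidence (AnCon), due to Joo and Klabjan, trains a classifier on pseudo labels smoothed by an ensemble of its earlier predictions. Its main guarantee treats linear softmax models with inputs of norm at most $C$, under a global Polyak-Łojasiewicz (PL) condition. We show that no nontrivial instance satisfies these hypotheses, and we prove a guarantee that assumes no curvature. After training time $\tau$ from distance $D$ to the optimum, the last iterate of the inner loop has optimality gap $O(D^2/\tau+\rho+C^2\rho^2\tau)$, plus a gradient noise term. Here $\rho$ is controlled by the error rate of the pseudo labels and the *squared* Hellinger error of the ensemble. All three terms are tight. Early stopping gives the gap $O((1+CD)\rho)$, which is minimax optimal among learners that output a linear softmax model. The guarantee extends to labels that change at every step, at the price of one logarithm, which is necessary. Under local curvature it recovers geometric convergence, with a bias quadratic in the pseudo-label error.

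## 1 Introduction

We study how close self-training can bring a classifier to the best model for a shifted input distribution when no labels from that distribution are available. The training labels are then systematically wrong, so the stochastic gradients are biased. Training often helps at first and hurts later.

Joo and Klabjan [1] proposed AnCon, which mixes the current pseudo label with a temporal ensemble of confident predictions. Their main theorem [1, Theorem 3.2] builds on the variance reduction view of distillation [2]. It bounds the optimality gap by a geometrically decaying term and a floor proportional to $1/\mu$, where $\mu$ is a global PL constant. A later analysis of distillation also relies on PL or strong quasi-convexity [3].

Cross-entropy with bounded inputs has no global PL constant, and the smallest local curvature can be exponentially small in the size of the logits [9]. Moreover, the bias term in [1] does not improve with the ensemble, even if the ensemble is perfect. This leads to our question: *How does the optimality gap depend on the quality of the smoothed labels when nothing is assumed about curvature?*

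We answer it by measuring how much the label error could gain from moving the optimal logits by one unit. The resulting quantity $\rho$ is of second order in the error of the ensemble, and it determines the worst-case gap up to gradient noise.

Our contributions are the following. **1)** We prove a last-iterate bound with no PL condition, for every smoothing coefficient, for both the inner loop and the whole algorithm (Theorem 3.2). **2)** We give matching lower bounds for the training trajectory (Theorem 4.1) and for all learners that output a model in the class (Theorem 4.2). **3)** Under a local form of the PL condition, which can be satisfied, we recover the bound of [1] up to universal constants, with a smaller bias and a smaller noise term (Theorem 3.4).

## 2 Background

**Notation and setup.** Let $(X,Y)\in\mathbb R^d\times[K]$ follow the target distribution, with $K\ge2$, $\|X\|\le C$, and $X$ not almost surely zero. Put $\kappa:=\sqrt2\,C$. The model is $f(x;\theta)=\mathrm{softmax}(\theta x)$ with $\theta\in\mathbb R^{K\times d}$, and matrices carry the Frobenius norm. As in [1], the loss $l(\theta)=-\mathbb E\log f_Y(X;\theta)$ is assumed to have a minimizer $\theta^*$. We write

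$$\Delta(\theta):=l(\theta)-l(\theta^*),\qquad f^*:=f(\cdot\,;\theta^*),\qquad H:=\nabla^2l(\theta^*),\qquad \|v\|_H^2:=\langle v,Hv\rangle .$$

The smallest positive eigenvalue of $H$ is $\mu_H$. The model is *well specified* if $f^*(X)$ is the conditional law of $Y$; we assume this only where stated. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Self-training with anchored confidence.** Let $\hat Y$ be the class predicted by the current checkpoint, and let $e_k$ be the one-hot vector of class $k$. AnCon trains on

$$q(x)=(1-\lambda)\,e_{\hat Y(x)}+\lambda\bar f(x),\qquad\lambda\in[0,1],$$

where $\bar f(x)$ is a convex combination of the predictions of the checkpoints so far. By default these predictions are one-hot ("hard votes"). Vanilla self-training is the case $\lambda=0$. The labels are refreshed every $T$ steps, and the steps between two refreshes form an *inner loop*. The quality measures of [1] are $g^{\mathcal E}:=\mathbb P(\hat Y\ne Y)$ and $g^{KL}:=\mathbb E\,\mathrm{KL}(f^*(X)\,\|\,\bar f(X))$.

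We analyze the iteration

$$\theta_{s+1}=\Pi_\Theta(\theta_s-\gamma g_s),\qquad g_s=\frac1b\sum_{i=1}^b\big(f(X_i;\theta_s)-q_s(X_i)\big)X_i^\top. \tag{1}$$

Each step uses a fresh batch, and $b=\infty$ stands for exact gradients. The probability vectors $q_s(x)$ may depend on everything before batch $s$. The labels are *frozen* if $q_s=q$ for all $s$, as in an inner loop. The map $\Pi_\Theta$ projects onto a closed convex set $\Theta$ containing $\theta_0$ and $\theta^*$. Unless stated otherwise, $\Theta$ is the whole space, as in [1].

Let $L$ be a smoothness constant of $l$. Let $\mathcal L$ be an expected smoothness constant, meaning that $\mathbb E\|\frac1b\sum_i(f(X_i;\theta)-f^*(X_i))X_i^\top\|^2\le2\mathcal L\Delta(\theta)$ for all $\theta$. One may always take $L=\mathcal L=C^2/2$. The bias and the noise of labels $q$ are

$$B(q):=\mathbb E\big[(q(X)-f^*(X))X^\top\big],\qquad \sigma^2(q):=\mathbb E\Big\|\frac1b\sum_i\big(q(X_i)-f^*(X_i)\big)X_i^\top\Big\|^2 .$$

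**The existing guarantee.** Put $\hat g:=\mathbb E[(\bar f-e_{\hat Y})X^\top]$. Theorem 3.2 of [1] assumes that $\|\nabla l\|^2\ge2\mu\Delta$ everywhere and that $\gamma\le\mu/(4L\mathcal L)$. For a value of $\lambda$ that depends on $\theta^*$, it bounds the inner loop by

$$\mathbb E\Delta(\theta_t)\le(1-\gamma\mu)^t\Delta(\theta_0)+\frac{8C^2g^{\mathcal E}+2\lambda^2\|\hat g\|^2+L\gamma\sigma^2(q)}{\mu}. \tag{2}$$

The following observation, proved in Appendix A.2, shows that a general guarantee must have a different form.

**Proposition 2.1.** *(i) The global PL condition fails for every $\mu>0$. (ii) Suppose that $\theta_0X$ is not almost surely a multiple of the all-ones vector. If the labels are frozen at the hard pseudo labels of $\theta_0$, then $\mathbb E\Delta(\theta_t)\to\infty$ for every $\gamma>0$ and every $b$.*

With hard votes, (ii) describes the first inner loop of AnCon for every $\lambda$. Thus no choice of $\mu$ makes (2) true there for all $t$.

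## 3 The optimality gap of anchored confidence

Section 3.1 introduces our measure of label quality. Section 3.2 gives the main theorem, and Section 3.3 shows what curvature adds.

### 3.1 Measuring label quality within one unit of the optimal logits

Define

$$\rho(q):=\max_{\kappa\|v\|\le1}\Big\{\langle B(q),v\rangle-\tfrac12\|v\|_H^2\Big\},\qquad h^2(q):=\mathbb E\sum_k\Big(\sqrt{q_k(X)}-\sqrt{f^*_k(X)}\Big)^2 . \tag{3}$$

Without the constraint, $\rho$ would be half a squared Newton decrement. The constraint keeps it small even when the curvature is poor. The next lemma is proved in Appendix A.3.

**Lemma 3.1.** *The function $\rho$ is convex, and*

$$\rho(q)\le\min\Big\{3h^2(q),\ \frac{\|B(q)\|}{\kappa},\ \frac{\|B(q)\|^2}{2\mu_H}\Big\},\qquad \|B(q)\|^2\le2\kappa^2\rho(q),\qquad\sigma^2(q)\le2\kappa^2h^2(q).$$

*The labels of AnCon satisfy $\rho(q)\le3\varepsilon$, where*

$$\varepsilon:=(1-\lambda)g^{\mathcal E}+\lambda h^2(\bar f)\le(1-\lambda)g^{\mathcal E}+\lambda g^{KL}. \tag{4}$$

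The Hellinger form matters for hard votes. The divergence $g^{KL}$ is infinite as soon as some class gets no vote on a set of positive probability, whereas $h^2(\bar f)\le2$ always.

### 3.2 A guarantee without curvature

Our main theorem is proved in Appendix A.4.

**Theorem 3.2.** *Let $t\ge1$, $\tau:=\gamma t$, $\Lambda:=1+\log(1+L\tau)$ and $\|\theta_0-\theta^*\|\le D$. Assume that*

$$\gamma\le\min\Big\{\frac1L,\ \frac1{8\mathcal L\Lambda}\Big\}. \tag{5}$$

*The following bounds hold for every $\Theta$ allowed in (1).*

*(a) For frozen labels $q$, with $\rho=\rho(q)$ and $\sigma^2=\sigma^2(q)$,*

$$\mathbb E\Delta(\theta_t)\lesssim\underbrace{\frac{D^2}{\tau}}_{\text{adaptation}}+\underbrace{\rho}_{\text{label bias}}+\underbrace{\kappa^2\rho^2\tau}_{\text{drift}}+\underbrace{\Lambda\gamma\sigma^2}_{\text{noise}} . \tag{6}$$

*(b) For changing labels, with $\bar\rho^2:=\max_{s<t}\mathbb E\rho(q_s)^2$ and $\bar\sigma^2:=\max_{s<t}\mathbb E\sigma^2(q_s)$,*

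$$\mathbb E\Delta(\theta_t)\lesssim\frac{D^2}{\tau}+\Lambda\bar\rho+\kappa^2\bar\rho^2\tau+\Lambda\gamma\bar\sigma^2 . \tag{7}$$

These bounds do not depend on $\mu_H$, $d$, $K$ or $\|\theta^*\|$. The first and third terms describe early learning: the gap falls until a time of order $D/(\kappa\rho)$ and may then rise linearly.

The second-order dependence on the ensemble comes from the geometry of the softmax. Treating $B$ as an arbitrary perturbation would give the drift $\|B\|^2\tau$. Since $\|B\|$ can be of order $\kappa h$, the best resulting bound would be $\kappa Dh$. Theorem 3.2 gives $(1+\kappa D)h^2$.

Part (b) covers the whole algorithm for every $T$, including the choice $T=1$ used in the experiments of [1]. For that choice, [1, Corollary 3.2.1] multiplies the floor in (2) by a factor that tends to $1/(\gamma\mu)$. Here the price is the logarithm $\Lambda$.

The drift can be removed by stopping or by projecting, as we prove in Appendix A.5.

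**Corollary 3.3.** *Consider an inner loop of AnCon with $\|\theta_0-\theta^*\|\le D$ and $D,\varepsilon>0$. Let $n:=\lceil D/(\gamma\kappa\varepsilon)\rceil$ and $\Lambda:=1+\log(1+L\gamma n)$, and assume (5). Then*

$$\mathbb E\Delta(\theta_n)\lesssim(1+\kappa D)\,\varepsilon+\Lambda\gamma\sigma^2 .$$

*If $\Theta$ is the ball of radius $D$ around $\theta_0$, then for all $t\ge1$,*

$$\mathbb E\Delta(\theta_t)\lesssim\frac{D^2}{\gamma t}+(1+\kappa D)\,\varepsilon+\Lambda\gamma\sigma^2 .$$

*If the model is well specified and $\gamma\kappa^2\Lambda\le1$, the noise term can be dropped from both bounds, even for $b=1$.*

In (2), the ensemble cannot reduce the term in $g^{\mathcal E}$. By (4), that term now carries the factor $1-\lambda$, and the rest of the bias is at most linear in $g^{KL}$. This supports the proposal in [1] to choose the ensemble weights by making $g^{KL}$ small.

### 3.3 Geometric convergence under local curvature

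The next theorem, proved in Appendix A.6, gives two settings in which the unprojected method has a bound that is uniform in time.

**Theorem 3.4.** *There is a universal $c_1\ge2$ with the following property. Let $\mu>0$ and $\Lambda_\mu:=1+\log(1+c_1L/\mu)$. Suppose that the labels are frozen, that (5) holds with $\Lambda_\mu$ in place of $\Lambda$, and that $\gamma\mu t\ge c_1$.*

*(a) If the $\mu$-PL inequality holds on a set $\{\Delta\le r\}$, $r>0$, that almost surely contains the iterates, then*

$$\mathbb E\Delta(\theta_t)\lesssim2^{-\gamma\mu t/c_1}\Delta(\theta_0)+\frac{\|B(q)\|^2}{\mu}+\Lambda_\mu\gamma\sigma^2 .$$

*(b) Suppose instead that $\mu\le\mu_H$, $\gamma\kappa^2\le1/16$ and $\rho+\gamma\sigma^2\le\mu/(60\kappa^2)$. If $D$ is the distance from $\theta_0$ to the set of minimizers, then*

$$\mathbb E\Delta(\theta_t)\lesssim\mu D^2e^{\kappa D-\gamma\mu t/10}+\rho+\Lambda_\mu\gamma\sigma^2 .$$

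Part (a) can be compared with (2) term by term. For AnCon, $\|B(q)\|^2\le4C^2(g^{\mathcal E})^2+2\lambda^2\|\hat g\|^2$, so the pseudo-label error is now squared. The factor $L/\mu$ in the noise term becomes a logarithm. The admissible learning rate grows from order $\mu/(L\mathcal L)$ to order $1/(L+\mathcal L\log(eL/\mu))$.

Part (b) needs curvature only at $\theta^*$, and its smallness condition is sharp up to the constant. Take $K=2$ and a single input of norm $C$, whose hard pseudo label is wrong with probability $p\in(0,1/2]$. Then $\mu_H=\kappa^2p(1-p)$ and $\rho+\gamma\sigma^2\le p+p^2\le3\mu_H/\kappa^2$. Yet the gap diverges by Proposition 2.1.

## 4 Lower bounds

We first show that Theorem 3.2 describes the worst-case trajectory. Rescaling the inputs lets us take $\kappa=1$.

**Theorem 4.1.** *Let $\kappa=1$, $b=\infty$, $\gamma\le1$ and $\tau=\gamma t\ge4$. Let $D,\epsilon>0$ satisfy $D^2\le\tau$, $\epsilon\log_2\tau\le1/2$ and $\epsilon^2\tau\le1/2$. Among binary instances with $\|\theta_0-\theta^*\|\le D$ and $\rho(q_s)\le\epsilon$ for all $s$:*

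*(a) some instance with frozen labels has $\Delta(\theta_t)\gtrsim D^2/\tau+\epsilon+\epsilon^2\tau$;*

*(b) some instance with changing labels has $\Delta(\theta_t)\gtrsim D^2/\tau+\epsilon\log\tau+\epsilon^2\tau$.*

*When $\epsilon\tau\ge1$, the term $\epsilon^2\tau$ is attained by AnCon itself with hard votes, for every $\lambda$ and $T$, while $g^{\mathcal E}=\epsilon$ throughout.*

With exact gradients, $\sigma^2=\|B\|^2\le2\rho$. So for $L=\mathcal L=1/4$ and $\gamma\Lambda\le1/2$, the noise terms in (6) and (7) are absorbed, and the upper and lower bounds match.

We next show that the factor $\kappa D$ in Corollary 3.3 is not caused by gradient descent.

**Theorem 4.2.** *Let $\epsilon>0$ and $1\le\kappa D\le1/\epsilon$. There are two instances with $K=d=2$ that share the law of $X$, the model $\theta_0$ and a smoothing vector $\bar f$. Both satisfy $\|\theta_0-\theta^*\|=D$, $g^{\mathcal E}\le\epsilon$ and $g^{KL}\le\epsilon$. Every possibly randomized estimate $\hat\theta$ based on the shared objects has*

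$$\mathbb E\Delta(\hat\theta)\gtrsim\kappa D\epsilon$$

*on one of the two. If the requirement on $g^{\mathcal E}$ is dropped, both instances can be taken well specified.*

Corollary 3.3 with a small learning rate attains this bound. In this range the minimax gap is therefore of order $CD\epsilon$. Both theorems are proved in Appendix A.7.

## 5 Related work

**Self-training and distillation.** The closest results are (2) and the analysis of [2] on which it rests. Morad, Shlezinger and Eldar [3] treat teachers with zero-mean errors, under PL or strong quasi-convexity. Xie, Schmidt and Duchi [4] give asymptotic results for an optimal teacher. Statistical bounds in terms of the teacher's $\ell_2$ error appear in [12, 13], and generic biased gradients are studied in [14]. To our knowledge, no earlier last-iterate bound is both free of curvature and of second order in a systematic teacher error.

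**Last-iterate analysis.** For unbiased gradients, bounds of the form $D^2/\tau+\Lambda\gamma\sigma^2$ under a condition like (5) are due to Attia et al. [7] and Garrigos et al. [8]. Our potential is a Moreau envelope whose parameter shrinks with the remaining time. This device appears in Grimmer and Shen [5] and in Condat and Richtárik [6]. What we add is the control of the bias, through (3) and Lemmas A.1 and A.3.

**Logistic loss.** Comparing Hessians within one unit of the logits is Bach's self-concordance technique [9, 10], developed further in [11]. Lemma A.1 is a two-point inequality in that spirit. The divergence in Proposition 2.1 reflects the known behavior of gradient descent on separable data [15]. Early stopping with correct labels is studied in [16]. Norm-dependent lower bounds for proper learners from finite samples appear in [17, 18]. In Theorem 4.2 the input distribution is known, and the only uncertainty is the label error.

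## 6 Conclusion

For linear softmax models, the quantity $\rho$ governs the optimality gap of self-training with smoothed pseudo labels. It gives sharp bounds without the PL condition, identifies when to stop, and yields the minimax gap. Appendix B lists what remains open.

## A Proof of claims

### A.1 Basic facts

Write $f_\theta=f(X;\theta)$, and let $\mathbb E_s$ be the expectation conditional on everything before batch $s$.

**(F1)** Any two coordinates of $vX$ differ by at most $\kappa\|v\|$. Hence $|\log f_k(X;\theta+v)-\log f_k(X;\theta)|\le\kappa\|v\|$. Also, $\|(p-p')X^\top\|\le\kappa$ for probability vectors $p,p'$.

**(F2)** Since $\nabla l(\theta^*)=0$, we have $B(q)=\mathbb E[(q-e_Y)X^\top]$. So the training loss $l_q(\theta):=-\mathbb E\sum_kq_k\log f_k(X;\theta)$ equals $l(\theta)-\langle B(q),\theta\rangle$. Direct computation gives

$$l(\theta)-l(z)-\langle\nabla l(z),\theta-z\rangle=\mathbb E\,\mathrm{KL}(f_z\|f_\theta),\qquad\langle v,\nabla^2l(\theta)v\rangle=\mathbb E\,\mathrm{Var}_{k\sim f_\theta}(vX)_k\le\tfrac{\kappa^2}4\|v\|^2 .$$

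In particular, $\Delta(\theta)=\mathbb E\,\mathrm{KL}(f^*\|f_\theta)$. Thus $f^*$, $H$, $B$, $\rho$ and $\sigma^2$ do not depend on the choice of minimizer. Each batch loss is convex and $\kappa^2/4$-smooth, so co-coercivity shows that $L=\mathcal L=\kappa^2/4$ is valid.

**(F3)** We have $\mathbb E_sg_s=\nabla l(\theta_s)-B(q_s)$. Splitting $g_s$ into its value at $\theta^*$ and the remainder gives $\mathbb E_s\|g_s\|^2\le4\mathcal L\Delta(\theta_s)+2\sigma^2(q_s)$.

**(F4)** A matrix $v$ lies in $\ker H$ exactly when $vX$ is almost surely a multiple of the all-ones vector. Adding such a $v$ to $\theta$ does not change $f_\theta$. The bias $B(q)$ is orthogonal to $\ker H$, and so is every $g_s$ almost surely.

### A.2 Proof of Proposition 2.1

(i) By (F1), $\|\nabla l\|\le\kappa$. The PL condition would give $\Delta\le\kappa^2/(2\mu)$ everywhere. A convex function that is bounded above on the whole space is constant, so $H=0$. By (F4), this forces $X=0$ almost surely.

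(ii) Let $P$ project onto $(\ker H)^\perp$, and put $\varphi(\theta):=\mathbb E\langle e_{\hat Y}-f_\theta,\theta_0X\rangle$. The class $\hat Y$ maximizes $(\theta_0X)_k$, and $f_\theta$ has full support. So $\varphi$ is a positive continuous function of $P\theta$, and

$$\mathbb E\langle P(\theta_t-\theta_0),\theta_0\rangle=\gamma\sum_{s<t}\mathbb E\varphi(\theta_s).$$

On the range of $P$, the convex function $\Delta$ has a unique minimizer, so it grows at least linearly in $\|P\theta\|$. Suppose that $\mathbb E\Delta(\theta_t)$ is bounded along a subsequence. Then the left side is bounded along it, so the series converges and $\varphi(\theta_s)\to0$ almost surely. This forces $\|P\theta_s\|\to\infty$, and hence $\Delta(\theta_s)\to\infty$, almost surely. Fatou's lemma gives a contradiction. ∎

### A.3 Proof of Lemma 3.1

The function $\rho$ is a maximum of affine functions of $q$, so it is convex. Dropping the quadratic term in (3) gives $\rho\le\|B\|/\kappa$. Dropping the constraint and using (F4) gives $\rho\le\|B\|^2/(2\mu_H)$. The point $v=B/\kappa^2$ is feasible by (F1), and it gives $\rho\ge\frac78\|B\|^2/\kappa^2$.

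For the Hellinger bound, fix a feasible $v$ and an input $X$. Put $y_k:=(vX)_k-\sum_jf^*_j(vX)_j$, so that $|y_k|\le1$. Put $d_k:=\sqrt{q_k}-\sqrt{f_k^*}$. Then $q_k-f_k^*=2\sqrt{f_k^*}\,d_k+d_k^2$, and therefore

$$(q_k-f_k^*)y_k-\tfrac12f_k^*y_k^2\le2d_k^2+d_k^2 .$$

Summing over $k$ and taking expectations gives $\rho\le3h^2$. Jensen's inequality and $|q_k-f_k^*|\le2|d_k|$ give $\sigma^2\le4C^2h^2$.

Finally, (F2) gives $\|B(e_{\hat Y})\|\le\kappa g^{\mathcal E}$, so $\rho(e_{\hat Y})\le g^{\mathcal E}$. Convexity yields $\rho(q)\le3\varepsilon$, and $h^2(\bar f)\le g^{KL}$ is the standard comparison of the two divergences. ∎

Taking $v=u/N$ in (3) gives an inequality that we use repeatedly:

$$\langle B(q),u\rangle\le N\rho(q)+\frac{\|u\|_H^2}{2N}\qquad\text{whenever }N>0\text{ and }N\ge\kappa\|u\|. \tag{8}$$

### A.4 Proof of Theorem 3.2

We use Lemmas A.1–A.3, which are stated and proved in Appendix A.8. Set

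$$a_s:=\frac1L+\gamma(t-s),\qquad w_s:=\frac{\gamma}{a_{s+1}},\qquad\eta_s:=\frac12\Big(\frac{a_s}{a_0}\Big)^{1/3}.$$

Since $\gamma L\le1$, we have $w_s\le2\gamma/a_s$. For nonincreasing $\psi$, we have $\sum_{s<t}\gamma\psi(a_s)\le\int_{1/L}^{a_0}\psi$. These two facts give

$$\sum_{s<t}w_s\le2\Lambda,\qquad\sum_{s<t}w_sa_s\le2\tau,\qquad\sum_{s<t}w_s\eta_s\le3,\qquad\sum_{s<t}\frac{w_sa_s}{\eta_s^2}\le24\tau . \tag{9}$$

The last bound uses $a_0^{2/3}(a_0^{1/3}-L^{-1/3})\le a_0-1/L=\tau$.

We apply Lemma A.2 at $\theta_s$ with $a=a_s$. We write $M_s:=M_{a_s}(\theta_s)$ and use the notation $z,u,J,W$ of that lemma.

**Part (b).** Take $F=\Delta$, so that the bias in Lemma A.2 is $\beta=B(q_s)$. Let $\rho_s:=\rho(q_s)$ and $R:=\kappa\|u\|$. Lemma A.2(i) gives $R\le\kappa\sqrt{2a_sW}$. Together with Lemma A.1, it also gives

$$\|u\|_H^2\le J+R\big(\Delta(\theta_s)+\Delta(z)\big)\le W+R(2M_s+W).$$

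Apply (8) with $N=2+R/\eta_s$. Since $N\ge2$, $R/N\le\eta_s$ and $\eta_s\le1/2$,

$$\frac{\|u\|_H^2}{2N}\le\frac W4+\frac{\eta_s}2(2M_s+W)\le\frac W2+\eta_sM_s .$$

By Young's inequality,

$$N\rho_s\le2\rho_s+\frac{\kappa\rho_s\sqrt{2a_sW}}{\eta_s}\le2\rho_s+\frac W4+\frac{2a_s\kappa^2\rho_s^2}{\eta_s^2}.$$

By (F3), $\frac\gamma2\mathbb E_s\|g_s\|^2\le2\gamma\mathcal L(M_s+W)+\gamma\sigma^2(q_s)$, and $2\gamma\mathcal L\le1/4$ by (5). The multiples of $W$ in these three bounds sum to at most $W$. Lemma A.2(ii) therefore gives

$$\mathbb E_sM_{s+1}\le\big(1+w_s(\eta_s+2\gamma\mathcal L)\big)M_s+w_s\Big(2\rho_s+\gamma\sigma^2(q_s)+\frac{2a_s\kappa^2\rho_s^2}{\eta_s^2}\Big).$$

By (5) and (9), the product of the factors multiplying $M_s$ is at most $e^{3+4\gamma\mathcal L\Lambda}\le e^{7/2}$. Choosing $z=\theta^*$ in the envelope gives $M_0\le D^2/(2\tau)$. Unrolling the recursion and using Lemma A.2(iii), we obtain

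$$\mathbb E\Delta(\theta_t)\le2\,\mathbb EM_t\le2e^{7/2}\Big(\frac{D^2}{2\tau}+4\Lambda\bar\rho+2\Lambda\gamma\bar\sigma^2+48\kappa^2\bar\rho^2\tau\Big).$$

**Part (a).** We remove the logarithm by changing the reference point. Take $F$ and $\beta$ from Lemma A.3. Then $\mathbb E_sg_s=\nabla F(\theta_s)-\beta$, and

$$\langle\beta,u\rangle\le4\kappa\rho\sqrt{2a_sW}\le\frac W2+16a_s\kappa^2\rho^2 .$$

From (F3) and $\Delta\le2F+16\rho$,

$$\frac\gamma2\mathbb E_s\|g_s\|^2\le4\gamma\mathcal L(M_s+W)+32\gamma\mathcal L\rho+\gamma\sigma^2 .$$

As $4\gamma\mathcal L\le1/2$, Lemma A.2(ii) gives

$$\mathbb E_sM_{s+1}\le(1+4\gamma\mathcal Lw_s)M_s+w_s\big(16a_s\kappa^2\rho^2+32\gamma\mathcal L\rho+\gamma\sigma^2\big).$$

The product of the factors is at most $e^{8\gamma\mathcal L\Lambda}\le e$. Also, $M_0\le F(\theta^*)+D^2/(2\tau)\le2\rho+D^2/(2\tau)$. By (5) and (9),

$$\mathbb EM_t\le e\Big(\frac{D^2}{2\tau}+10\rho+32\kappa^2\rho^2\tau+2\Lambda\gamma\sigma^2\Big).$$

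Finally, $\Delta(\theta_t)\le2F(\theta_t)+16\rho\le4M_t+16\rho$. ∎

### A.5 Proof of Corollary 3.3

Lemma 3.1 gives $\rho\le3\varepsilon$ and $\kappa^2\rho^2\le\|B\|^2\le\sigma^2$. Hence

$$\frac{D^2}{\gamma n}\le\kappa D\varepsilon,\qquad\kappa^2\rho^2\gamma n\le9\kappa D\varepsilon+\gamma\sigma^2 .$$

The first claim follows from (6), and so does the second when $t\le n$. When $t>n$, apply (6) conditionally to the last $n$ steps, which start within distance $2D$ of $\theta^*$.

If the model is well specified, then $h^2(e_{\hat Y})=2\,\mathbb E\big(1-\sqrt{f^*_{\hat Y}}\big)\le2g^{\mathcal E}$. Convexity of $h^2$ gives $h^2(q)\le2\varepsilon$. Lemma 3.1 then gives $\Lambda\gamma\sigma^2\le4\varepsilon$. ∎

### A.6 Proof of Theorem 3.4

Let $A\ge1$ be a valid constant in (6), and put $c_1:=10A$.

**Part (a).** Expanding the PL inequality at $\theta^*$ along an eigenvector of $H$ shows that $\mu\le\mu_H\le L$. Lemma 3.1 then gives $\rho+\kappa^2\rho^2/\mu\le2\|B\|^2/\mu$.

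We use the standard argument that PL implies quadratic growth [19]. Gradient flow started at a point $\theta$ of the sublevel set stays in that set. Along the flow, $\sqrt\Delta$ decreases at rate at least $\sqrt{\mu/2}\,\|\nabla l\|$. So the flow ends at a minimizer within distance $\sqrt{2\Delta(\theta)/\mu}$ of $\theta$.

Split the $t$ steps into windows whose lengths $n$ satisfy $4A\le\gamma\mu n\le10A$. This is possible because $\gamma\mu\le1$ and $\gamma\mu t\ge10A$. Apply (6) conditionally to each window, using the minimizer nearest to its starting point. This gives

$$\mathbb E\Delta(\theta_{\rm end})\le\tfrac12\,\mathbb E\Delta(\theta_{\rm start})+O\big(\|B\|^2/\mu+\Lambda_\mu\gamma\sigma^2\big).$$

There are at least $\gamma\mu t/c_1$ windows, and iterating over them proves the claim.

**Part (b).** Let $\theta^*$ be the minimizer nearest to $\theta_0$. By (F4), $v:=\theta_s-\theta^*$ is orthogonal to $\ker H$. Put

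$$R:=\kappa\|v\|,\qquad S:=\sqrt{1+R^2},\qquad J:=\langle\nabla l(\theta_s),v\rangle,\qquad\alpha:=\gamma\kappa^2,\qquad\omega:=\rho+\gamma\sigma^2 .$$

Convexity gives $\Delta(\theta_s)\le J$. Lemma A.1 with $z=\theta^*$, followed by (8) with $N=2(1+R)$, yields

$$\mu\|v\|^2\le\|v\|_H^2\le(1+R)J,\qquad\langle B,v\rangle\le3S\rho+J/4 .$$

By concavity of the square root, one step increases $S$ by at most

$$Z:=\frac\alpha S\Big(-\langle g_s,v\rangle+\frac\gamma2\|g_s\|^2\Big).$$

Since $\|g_s\|\le\kappa$ and $\alpha\le1/16$, we have $|Z|\le1$. Hence $e^Z\le1+Z+Z^2$.

Write $g_s=g^\circ+g^*$, where $g^*$ is the gradient at $\theta^*$ on the same batch. Convexity and (F1) give $0\le\langle g^\circ,v\rangle\le R$, and the conditional mean of $\langle g^\circ,v\rangle$ is $J$. Together with (F3) for $\mathcal L=\kappa^2/4$, this gives

$$\mathbb E_s\langle g_s,v\rangle^2\le2RJ+2\sigma^2\|v\|^2,\qquad\mathbb E_s\|g_s\|^2\le\kappa^2J+2\sigma^2 .$$

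Using $\|g_s\|^4\le\kappa^2\|g_s\|^2$, we get

$$\mathbb E_s[Z+Z^2]\le\frac\alpha S\Big(-\frac34J+3S\rho+\gamma\,\mathbb E_s\|g_s\|^2+\frac{2\alpha}S\,\mathbb E_s\langle g_s,v\rangle^2\Big)\le-\frac7{16}\,\frac{\alpha J}S+6\alpha\omega .$$

Since $1+R\le\sqrt2\,S$, we have $\alpha J/S\ge\gamma\mu(1-S^{-2})/\sqrt2$. Moreover, $1-S^{-2}\ge\frac34\min\{1,S-1\}\ge\frac34(1-e^{1-S})$. So $V_s:=e^{S-1}-1$ satisfies

$$\mathbb E_sV_{s+1}\le\Big(1-\frac{\gamma\mu}5\Big)V_s+6\alpha\omega(1+V_s)\le\Big(1-\frac{\gamma\mu}{10}\Big)V_s+6\alpha\omega,$$

where the last step uses $\omega\le\mu/(60\kappa^2)$. As $R^2/2\le V_s\le R^2e^R/2$, it follows that

$$\mathbb E\|\theta_s-\theta^*\|^2\le D^2e^{\kappa D-\gamma\mu s/10}+120\,\omega/\mu .$$

Now apply (6) conditionally to the last $\lceil1/(\gamma\mu)\rceil$ steps. Their training time lies in $[1/\mu,2/\mu]$, and $\kappa^2\rho^2/\mu\le\rho$. This proves the claim. ∎

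### A.7 Proofs of Theorems 4.1 and 4.2

Take $\kappa=1$ and two classes $+$ and $-$, with ties broken toward $+$. The map $w\mapsto\theta=(w,-w)/\sqrt2$ is an isometry whose range contains all gradients. It turns the model into logistic regression on the features $\sqrt2\,x$, which have norm at most $1$. We describe the instances in these coordinates.

Let $\varsigma$ be the sigmoid. We use the following facts:

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\varsigma(y))\big)=\log\cosh\tfrac y2,\qquad\log\cosh\tfrac y2\ge\tfrac{y^2}{11}\ \ (|y|\le1),\qquad0\le\varsigma(y)-\tfrac12\le\tfrac y4\ \ (y\ge0).$$

**Proof of Theorem 4.1.** It suffices to attain each term separately. In all four instances, $w^*=0$.

*The term $D^2/\tau$.* Let $X=\tau^{-1/2}$ and $w_0=D$. Let the true and training probabilities both be $1/2$, so that $\rho=0$. The logit starts at $y_0=D/\sqrt\tau\le1$ and satisfies $y_{s+1}\ge(1-\frac1{4t})y_s$. Thus $y_t\ge\frac34y_0$, and $\Delta(\theta_t)\gtrsim D^2/\tau$.

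*The term $\epsilon$.* Let $X=1$ and $w_0=0$. Let the true probability be $1/2$ and the training probability be $1/2+r$, where $r=\sqrt{\epsilon/2}$. Then $B=r$ and $H=1/4$, so $\rho\le2r^2=\epsilon$. The logit satisfies $y_{s+1}\ge(1-\gamma/4)y_s+\gamma r$. Hence $y_t\ge4r(1-e^{-\tau/4})\ge r$, and $\Delta(\theta_t)\gtrsim\epsilon$.

*The term $\epsilon^2\tau$.* We may assume $\epsilon\tau\ge1$, since otherwise the previous term is larger. Put $\delta:=1/(\epsilon\tau)$, and use three inputs:

- the input $1$, with mass $\epsilon$ and label $-$;
- the input $\delta$, with mass $\epsilon/\delta=\epsilon^2\tau$ and label $+$;
- the input $0$, with the remaining mass and label $+$.

The gradient of $l$ at $0$ is $\epsilon/2-\epsilon/2=0$. Start at $w_0=D$. All pseudo labels are $+$ while $w>0$, and training on them increases $w$. Thus AnCon with hard votes uses the label $e_+$ forever, and $\rho\le g^{\mathcal E}=\epsilon$.

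While $\delta w\le1$, each step increases $w$ by at least $\gamma\epsilon\,\varsigma(-1)\ge\gamma\epsilon/4$. Hence $\delta w_t\ge1/4$, and $\Delta(\theta_t)\ge\epsilon^2\tau\log\cosh\frac18$.

*The term $\epsilon\log\tau$.* Let $n$ be the largest integer with $n2^{n+1}\le\tau$. Then $\frac14\log_2\tau\le n\le\log_2\tau$. For $j\in[n]$, put

$$k_j:=2^{j-1}\lceil n/\gamma\rceil,\qquad\delta_j^2:=\frac n{\gamma k_j}\le1 .$$

Let $X$ be uniform on the $n$ orthogonal vectors $\delta_je_j\in\mathbb R^n$. Let all true probabilities be $1/2$, and start at $w_0=0$.

End the run with consecutive blocks of lengths $k_n,\dots,k_1$. Their total length is at most $2^{n+1}n/\gamma\le t$. During block $j$, give input $j$ the training probability $1/2+r$, where $r=\sqrt{n\epsilon/2}\le1/2$. All other training probabilities are $1/2$. The unconstrained maximum in (3) is at most $2r^2/n$, so $\rho(q_s)\le\epsilon$.

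The logit $y$ of input $j$ evolves by

$$y\leftarrow y-\frac{\varsigma(y)-1/2}{k_j}+\frac r{k_j}\,\mathbf 1\{\text{block }j\}.$$

Fewer than $2k_j$ steps separate the start of block $j$ from the end of the run. So the final logit is at least $r(1-\frac1{4k_j})^{2k_j}\ge r/2$. This holds for every $j$, and hence $\Delta(\theta_t)\ge r^2/44\gtrsim\epsilon\log\tau$. ∎

**Proof of Theorem 4.2.** Put $\pi:=\epsilon/4$, $w_0:=(D,0)$ and $w^\pm:=(D,\pm D)$. The two instances, indexed by $\pm$, are as follows.

| Input | Mass | True label |
|---|---|---|
| $x_+=(\frac12,\frac12)$ and $x_-=(\frac12,-\frac12)$ | $\pi$ each | drawn from the model $w^\pm$ |
| $x_0=(1/D,0)$ | $\pi D$ | $+$ |
| $x_1=(1,0)$ | $\pi\varsigma(-1)/\varsigma(D)\le\pi$ | $-$ |
| $0$ | the rest | $+$ |

The first four masses sum to at most $\pi(D+3)\le\epsilon D\le1$. At $w^\pm$, the gradient contributions of $x_+$ and $x_-$ vanish, and those of $x_0$ and $x_1$ cancel. So $w^\pm$ minimizes the loss of instance $\pm$.

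All pseudo labels of $w_0$ are $+$, so $g^{\mathcal E}\le3\pi$. Let $\bar f$ be uniform on $x_+$ and $x_-$. Elsewhere let it equal $f^*$, which is the same there in both instances. Then $g^{KL}\le\pi\log2$.

Consider any output $\hat w$. If $\hat w_1<D/2$, its logit at $x_0$ is below $1/2$, while the optimal logit is $1$. By (F2), $\Delta(\hat w)\gtrsim\pi D$ in both instances.

Otherwise, let $y_+$ and $y_-$ be its logits at $x_+$ and $x_-$. They sum to $\hat w_1\ge D/2$. In instance $\pm$, the optimal logit at $x_\mp$ is $0$. By convexity and $D\ge1$, the average gap over the two instances is at least

$$\frac\pi2\Big(\log\cosh\frac{y_+}2+\log\cosh\frac{y_-}2\Big)\ge\pi\log\cosh\frac D8\ge\pi D\log\cosh\frac18 .$$

Averaging over the learner's randomness proves the bound. Drawing all true labels from $f^*$ changes neither $\Delta$ nor $g^{KL}$, which gives the well-specified version. ∎

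### A.8 Supporting lemmas

Let $\phi(\alpha):=e^\alpha-1-\alpha\ge0$. For positive probability vectors, $\mathrm{KL}(p\|p')=\sum_kp_k\,\phi(\log(p'_k/p_k))$.

**Lemma A.1.** *For all $\theta$ and $z$, with $u=\theta-z$,*

$$\|u\|_H^2\le\langle\nabla l(\theta)-\nabla l(z),u\rangle+\kappa\|u\|\big(\Delta(\theta)+\Delta(z)\big).$$

*Proof.* Put $\alpha_k:=\log(f_k(X;\theta)/f_k^*)$ and $\alpha'_k:=\log(f_k(X;z)/f^*_k)$. The difference $\alpha_k-\alpha'_k$ equals $(uX)_k$ up to a term independent of $k$. By (F1), its absolute value is at most $\kappa\|u\|$. Multiply the identity

$$\alpha_k-\alpha'_k=(e^{\alpha_k}-e^{\alpha'_k})-\phi(\alpha_k)+\phi(\alpha'_k)$$

by $\alpha_k-\alpha'_k$. This gives

$$(\alpha_k-\alpha'_k)^2\le(e^{\alpha_k}-e^{\alpha'_k})(\alpha_k-\alpha'_k)+\kappa\|u\|\big(\phi(\alpha_k)+\phi(\alpha'_k)\big).$$

Now multiply by $f_k^*$, sum over $k$ and take expectations. The left side becomes a second moment, which is at least the variance $\|u\|_H^2$. The right side becomes the claimed bound by (F2). ∎

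**Lemma A.2** (envelope step; compare [5, 6]). *Let $F\ge0$ be convex and $L$-smooth, and let*

$$M_a(\theta):=\min_{z\in\Theta}\Big\{F(z)+\frac{\|\theta-z\|^2}{2a}\Big\}.$$

*For $\theta\in\Theta$, let $z$ be the minimizer, and put*

$$u:=\theta-z,\qquad J:=\langle\nabla F(\theta)-\nabla F(z),u\rangle\ge0,\qquad W:=\langle\nabla F(\theta),u\rangle-\frac{\|u\|^2}{2a}.$$

*(i) We have $W\ge J+\|u\|^2/(2a)$, $F(z)\le M_a(\theta)$ and $F(\theta)\le M_a(\theta)+W$.*

*(ii) If $0<\gamma<a$ and $\mathbb Eg=\nabla F(\theta)-\beta$, then*

$$\mathbb EM_{a-\gamma}\big(\Pi_\Theta(\theta-\gamma g)\big)\le M_a(\theta)+\frac\gamma{a-\gamma}\Big(-W+\langle\beta,u\rangle+\frac\gamma2\,\mathbb E\|g\|^2\Big).$$

*(iii) We have $F(\theta)\le2M_{1/L}(\theta)$.*

*Proof.* (i) Optimality of $z$, tested against $\theta\in\Theta$, gives $\langle\nabla F(z),u\rangle\ge\|u\|^2/a$. This is the first claim, and the second is immediate. Convexity gives $F(\theta)\le F(z)+\langle\nabla F(\theta),u\rangle=M_a(\theta)+W$.

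(ii) Use the same $z$ in the new envelope. Projection does not increase the distance to $z$, so the left side is at most

$$F(z)+\frac{\mathbb E\|u-\gamma g\|^2}{2(a-\gamma)}.$$

Expand the square and use $\frac1{a-\gamma}=\frac1a+\frac\gamma{a(a-\gamma)}$.

(iii) A nonnegative $L$-smooth function satisfies $\|\nabla F\|^2\le2LF$. With $a=1/L$, smoothness and Young's inequality give

$$F(\theta)\le F(z)+\frac{\|\nabla F(z)\|^2}{2L}+L\|u\|^2\le2F(z)+L\|u\|^2=2M_{1/L}(\theta).\qquad∎$$

**Lemma A.3** (change of reference point). *For any labels $q$, there are a convex $L$-smooth function $F\ge0$ and a matrix $\beta$ such that, with $\rho=\rho(q)$,*

$$\nabla l_q=\nabla F-\beta,\qquad\|\beta\|\le4\kappa\rho,\qquad F(\theta^*)\le2\rho,\qquad\Delta\le2F+16\rho .$$

*Proof.* Let $\tilde\theta=\theta^*+v$ minimize $l_q$ over the ball $\kappa\|v\|\le1/2$. Put $\tilde f:=f_{\tilde\theta}$ and $\beta:=-\nabla l_q(\tilde\theta)$, and define

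$$F(\theta):=\mathbb E\,\mathrm{KL}(\tilde f\|f_\theta)=l_q(\theta)-l_q(\tilde\theta)+\langle\beta,\theta-\tilde\theta\rangle .$$

This function is nonnegative, convex and $L$-smooth, and it has the required gradient.

By (F1), every class probability stays within a factor $e^{1/2}<2$ of $f^*$ on the ball. The variance formula in (F2) then gives $\nabla^2l\succeq H/2$ there, so $\Delta(\tilde\theta)\ge\|v\|_H^2/4$. Optimality of $\tilde\theta$ gives $\langle\beta,v\rangle=\|\beta\|/(2\kappa)$. Using (8) with $N=2$,

$$F(\theta^*)+\frac{\|\beta\|}{2\kappa}=l_q(\theta^*)-l_q(\tilde\theta)=\langle B(q),v\rangle-\Delta(\tilde\theta)\le2\rho .$$

This proves the bounds on $\beta$ and $F(\theta^*)$.

For the last claim, fix $X$ and write $f_k^*=\tilde f_k(1+r_k)$, so that $|r_k|<1$. Put $\chi:=\sum_k\tilde f_kr_k^2$ and $\alpha_k:=\log(f_k(X;\theta)/\tilde f_k)$. Then

$$\mathrm{KL}(f^*\|f_\theta)=\mathrm{KL}(f^*\|\tilde f)+\mathrm{KL}(\tilde f\|f_\theta)-\sum_k\tilde f_kr_k\alpha_k .$$

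The first term is at most $\chi$. For $y>-1$, the Fenchel-Young inequality gives

$$y\alpha\le\phi(\alpha)+(1+y)\log(1+y)-y\le\phi(\alpha)+y^2 .$$

Taking $y=-r_k$ bounds the last term by $\mathrm{KL}(\tilde f\|f_\theta)+\chi$. Finally, $r-\log(1+r)\ge r^2/4$ for $|r|<1$, so $\chi\le4\,\mathrm{KL}(\tilde f\|f^*)$. Taking expectations gives $\Delta(\theta)\le2F(\theta)+8F(\theta^*)\le2F(\theta)+16\rho$. ∎

## B Limitations and future directions

Like (2), our bounds concern linear softmax models and take the quality of the labels as given. They do not show that confidence thresholding produces a good ensemble, and the stopping time in Corollary 3.3 depends on $D$ and $\varepsilon$. The logarithm in Theorem 4.1(b) is attained by a designed label sequence, and we do not know whether the labels of AnCon can force it. We also do not claim that the logarithms in the noise term and in condition (5) are necessary.
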